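# Randomization Asymptotically Halves the Worst-Case Regret of Evaluating Any Priced AND/OR Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query given by an AND/OR tree (a read-once formula) is evaluated on a tuple by applying filters of known cost. The multiplicative regret, or competitive ratio, compares the expected cost paid with the cost of the cheapest proof of the answer. Let $\mu$ be the largest size of a minimal proof. For worst-case costs, the optimal deterministic regret is $\mu$. The optimal randomized regret, against an adversary who fixes the tuple in advance, was known to lie between $\mu/2$ and $5\mu/6$. We prove that it is $(1/2+o(1))\mu$ as $\mu\to\infty$, uniformly over all AND/OR trees of every depth and shape. The same factor is the worst-case loss in throughput of a parallel router that knows only the distribution of the tuples, compared with one that knows each tuple's outcomes.

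## 1 Introduction

A selection query applies Boolean filters to a tuple until their outcomes determine whether the tuple is accepted. Condon, Deshpande, Hellerstein and Wu [7] studied an adversarial and a distributional version of the problem of ordering the filters, when the query is a conjunction. In the adversarial version, they showed that randomization improves the multiplicative regret by at most a factor of 2. For $n$ filters of equal cost it lowers the regret from $n$ to $(n+1)/2$.

We consider queries in which conjunctions and disjunctions are nested arbitrarily and each filter occurs once. Such a query is an *AND/OR tree*. A conjunction offers nothing to optimize on accepted tuples, since every filter must be applied to them. For a general tree, one adaptive strategy has to be good for accepted and rejected tuples alike, and the two call for different orders.

• **Problem 1: Adversarial type, single tuple.** Each filter has a cost. An adversary fixes the outcomes, knowing the algorithm but not its coins. The algorithm must always find the correct answer, and its expected cost is compared with that of the cheapest set of outcomes proving the answer. Let $R(T)$ be the best achievable ratio for the tree $T$ under the worst costs, and let $\mu$ be the largest size of a minimal proof.

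Charikar et al. [4] showed that the deterministic counterpart of $R(T)$ equals $\mu$. Laber [10] gave a randomized algorithm with ratio $5\mu/6$, against a lower bound of $\mu/2$, and left the gap open. We show that the lower bound has the right constant for every tree (Theorem 3.1):
$$\frac{\mu+1}{2}\;\le\;R(T)\;\le\;\Big(\frac12+o(1)\Big)\mu .$$
The $o(1)$ term depends only on $\mu$.

• **Problem 2: Distributional type, parallel environment.** Each filter runs on its own operator, which has a rate limit. Tuples come from a known distribution in which outcomes may be arbitrarily correlated. A clairvoyant router could send each tuple only to the operators of one proof. We show that an ordinary router attains a fraction $(2-o(1))/\mu$ of the clairvoyant throughput, and that this is asymptotically best possible for every tree (Theorem 4.1).

Our $o(1)$ term tends to zero very slowly, and we do not determine $R(T)$ exactly. We count only the cost of applying filters, not the computation used to choose them.

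Section 2 reviews related work. Section 3.1 describes the algorithm informally, Sections 3.2–3.6 develop its components, and Sections 3.7 and 3.8 assemble and analyze it. Section 4 treats throughput.

## 2 Related work

Competitive evaluation with priced information was introduced by Charikar et al. [4]. We use one of their results: for every AND/OR tree and all costs, there is a deterministic algorithm that pays at most $\mu$ times the cost of the cheapest proof. Cicalese and Laber [6] extended this bound to all monotone functions, and Cicalese et al. [5] studied non-monotone ones. The closest work to ours is Laber's [10]. For a conjunction, Problem 1 is the game theoretic multiplicative regret problem of [7], maximized over costs. Maximum throughput for a conjunction of independent filters was studied by Kodialam [9] and in [7].

More recent work on priced information [3, 11] takes a random input and compares with the best strategy, which is a different benchmark. Snir [14] and Saks and Wigderson [12] studied the worst-case number of unit-cost tests. Their algorithm, which visits the children of a gate in random order, underlies Section 3.3.

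We borrow several other standard devices. Paying gradually for several tests at once appears in [6]. The accounts in Section 3.7 follow the primal-dual method of Bar-Yehuda and Even [1]. The convex program in Lemma 3.3 is a traffic equilibrium potential [2]. We also use heavy chains [13] and geometric guessing with a random offset [8].

## 3 The multiplicative regret problem for AND/OR trees

Each leaf $v$ of $T$ is a distinct Boolean variable, and testing it costs $c_v\ge0$. We write $c(S)=\sum_{v\in S}c_v$ and identify a node with its subtree. A *path* of a node is a minimal set of leaves whose truth makes the node true. A *cut* is a minimal set whose falsity makes it false. (The names come from series-parallel networks. A root-to-leaf sequence of nodes is called a *branch*.) Thus $\mu$ is the largest size of a path or cut of $T$.

The following facts are immediate by induction.

- A path and a cut have exactly one leaf in common.
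- A path or cut that meets a node $G$ restricts to a path or cut of $G$.
- A set meeting every cut contains a path, and vice versa.

A path is *open* if none of its leaves is known to be false. A cut is *open* if none is known to be true. Every statement below has a *dual*, obtained by exchanging AND with OR, true with false, and paths with cuts.

For an input $x$, let $C(x)$ be the least cost of a true path or a false cut. Then $R(T)$ is the least $R$ such that, for every cost vector, some always-correct randomized algorithm has expected cost at most $R\cdot C(x)$ on every $x$.

**Lemma 3.1** $R(T)\ge(\mu+1)/2$.

*Proof.* By duality, suppose that some cut has $\mu$ leaves. Give them cost 1, and make all other leaves free and true. Make exactly one leaf of the cut true, chosen uniformly. Then $T$ is true and $C(x)=1$. A correct algorithm must find that leaf, which takes at least $(\mu+1)/2$ paid tests on average. □

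### 3.1 Introduction to the algorithm

Consider an OR of $m$ conjunctions, the $j$th of total cost $\lambda_j$. Draw independent uniform $U_j\in[0,1]$, and test the $j$th conjunction at time $U_j\lambda_j$. The expected amount spent on any one conjunction by time $t$ is at most $t$. A true conjunction is reached at expected time $\lambda_j/2$. So the regret on accepted tuples is at most $(m+1)/2$. For rejected tuples, the same device should be used inside each conjunction.

In deeper trees these two uses conflict. The cost of a subtree's cheapest true path is revealed only gradually. To learn it early one should test whole paths, whereas rejection calls for testing whole cuts.

We resolve the conflict for a large family of small subtrees joined by ORs, called a *run*. Each subtree has a family of procedures, indexed by a weight $\theta$, that satisfy a weighted sum of the two requirements. A small random sample of the subtrees reveals a weight for which both requirements hold in total *on the present tuple*. Applying this twice, the second time in dual form, gives both factors of $1/2$.

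Some trees, such as the complete alternating binary tree, contain no useful runs. They alternate often, and we show that this lets us find all but a few leaves of a cheap proof at negligible cost. Those few leaves may still carry most of the cost. We deal with them by first determining the probable answer, and then using a procedure designed for that answer alone.

### 3.2 Conventions and basic procedures

**Regular trees.** A binary tree is *regular* if, for each node $G$, all cuts have the same size $l(G)$ and all paths have the same size $k(G)$. We call these the *height* and *width*; duality exchanges them. Heights add at an OR and widths add at an AND. The number of leaves is the *area* $n(G)=l(G)k(G)$. The *density* of a path or cut is the average cost of its leaves.

We may assume that $T$ is regular with $l(T)=k(T)=\mu$. To arrange this, make $T$ binary and assign the dimensions $(\mu,\mu)$ to the root. At an OR, pass on the width and split the height so that each child receives at least its largest cut size. Proceed dually at an AND. Replace a leaf $v$ with dimensions $(h,w)$ by an OR of $h$ conjunctions of $w$ leaves. One conjunction consists of $v$ and free true constants, and the others consist of free false constants. This preserves the function and $C(x)$.

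**Work.** A procedure may pay for a test in installments, and the test is made when it is fully paid. The total paid is the procedure's *work*. A subprocedure uses its own coins and ignores tests made elsewhere, paying again if necessary. Its behavior as a function of the work it receives is therefore independent of how it is scheduled. A caller sees all tests made by its subprocedures. Some costs are designated *overhead*: they are paid at once and counted separately from work.

**Constants.** Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. The notation $O(\cdot)$ hides absolute constants, and $a\lesssim b$ means $a\le b+O(\varepsilon)(1+b)$. The letter $K$ denotes quantities depending only on $\varepsilon$. We next choose $\delta>0$ so small that $K\delta\le\varepsilon$ for each of the finitely many $K$ that occur. Finally, $\mu$ is sufficiently large in terms of $\varepsilon$ and $\delta$.

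The procedure Probe$(G,b)$ works in rounds. While $G$ is undecided and its cheapest open path costs at most $b$, it tests that whole path. Paths are compared by their full cost, with a fixed rule for ties. The probe *succeeds* if it proves $G$ true.

**Lemma 3.2** *If every cut of $G$ has at most $l$ leaves, the probe has at most $l$ rounds. For each input there is a threshold $b^*\in[0,\infty]$, at most the cost of any true path, such that the probe succeeds exactly when $b\ge b^*$. Its work is at most $l\min(b,b^*)$.*

*Proof.* Take a cut that is open just before the last round. Every earlier round found a false leaf in it. Since the chosen paths are open, all rounds meet this cut in distinct leaves. The costs of successive paths are nondecreasing, and a true path is always open. If $G$ is true, let $b^*$ be the cost of the last path when there is no limit. Otherwise let $b^*=\infty$. □

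The next lemma gives the desired ratio on one of the two answers.

**Lemma 3.3** *If every cut of $G$ has at most $l$ leaves, there is a procedure that decides $G$ and has expected work at most $\frac{l+1}{2}c(X)$ whenever $X$ is a true path.*

*Proof.* We first note that, for nonnegative leaf weights, the union of all minimum-weight paths weighs at most $l$ times the minimum. This follows by induction. At an AND the minima add. At an OR only children attaining the minimum contribute, and their largest cut sizes add.

Choose a distribution on paths, with marginals $q_v$, that minimizes $\sum_v c_v(q_v+lq_v^2/2)$. Put $w_v=c_v(1+lq_v)$. By optimality, each path in the support has minimum $w$-weight, and this minimum is $\sum_v w_vq_v$. Let $S=\{v:q_v>0\}$. The first paragraph gives $\sum_S w_v\le l\sum_S w_vq_v$, that is, $\sum_S c_v(l^2q_v^2-1)\ge0$. Since
$$2lq(lq-1)=(l^2q^2-1)+(lq-1)^2,$$
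we get $l\sum c_vq_v^2\ge\sum c_vq_v$. Hence every path $X$ satisfies
$$\sum_{v\in X}c_v(1+lq_v)\ \ge\ \sum_v w_vq_v\ \ge\ 2\sum_v c_vq_v .$$

Test a path drawn from this distribution, simplify the tree, and recurse if it is undecided. The simplified tree has cuts of size at most $l-1$, and the untested part of $X$ contains a true path of it. By induction the expected work is at most
$$\sum_v c_vq_v+\frac l2\sum_{v\in X}c_v(1-q_v)\le\frac{l+1}{2}c(X).\qquad\square$$

Finally we describe how to combine such procedures. Suppose that the leaves of $G$ are partitioned into subtrees, called parts. Each part belongs to a *job*, which has a speed and eventually decides all its parts. *Sharing along paths* repeatedly picks an open path and runs, until the next test, every unfinished job that owns a part met by the path. Each job runs at its own speed. If there is no such job, $G$ has been proved true.

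**Lemma 3.4** *Let $Y$ be a false cut. Suppose that job $J$ needs work $W_J$ to prove false all of its parts that meet $Y$. Then sharing along paths lasts for time at most $\sum_J W_J/\mathrm{speed}(J)$.*

*Proof.* The current path contains a leaf of $Y$. Its part has not been proved false, because the path is open. So its job $J$ is running and has not yet exceeded work $W_J$. □

### 3.3 Deeply nested parts of the tree

We assign *generations* to some nodes of a regular tree. The root has generation 0. If $Q$ has even generation and $k(Q)\ge2$, its *successors* are its highest descendants of width at most $k(Q)/2$. If $Q$ has odd generation and $l(Q)\ge2$, they are its highest descendants of height at most $l(Q)/2$. Successors have the next generation. A generation node without successors is *terminal*.

A leaf is *settled* if it lies in a node that has been proved true.

**Lemma 3.5** *There is a $D_{\max}$, depending only on $\delta$, with the following property. Every regular tree of area $n$ has an integer $D\in[1,D_{\max}]$ and a procedure of expected work at most $\delta n$ such that, for every true path $X$, the expected number of unsettled leaves of $X$ inside nodes of generation $D$ is at most $\delta\,c(X)$.*

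*Proof.* Put $H=2/\delta$ and choose $q$ with $(7/8)^{q-1}H\le\delta/3$. Put $\tau=\delta/(18q)$ and $N=\lceil (2/\delta)(H/\tau)^q\rceil$. Terminal nodes are disjoint. So among the first $\lceil 3H/\delta\rceil$ positive multiples of $2qN$, there is a $D$ such that the terminal nodes with generation in $[D,D+2qN)$ have total area at most $\delta n/(3H)$.

Choose $g$ uniformly from $D,D+2q,\dots,D+2q(N-1)$. Run Probe$(Q,Hk(Q))$ on each terminal $Q$ with generation in $[D,g)$. Then call the following procedure on each node of generation $g$.

**Search$(Q)$, even generation.**

- If $Q$ is terminal or has generation $g+2q$, return the outcome of Probe$(Q,Hk(Q))$.
- Otherwise evaluate the formula between $Q$ and its successors, counting a successor as true if Search succeeds on it. At an OR, visit both children. At an AND, visit them in random order and skip the second if the first fails.

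**Search$(Q)$, odd generation,** where $Q$ is a successor of $P$.

1. If $Q$ is terminal, run Probe$(Q,Hk(Q))$ and return success if it succeeds.
2. If $Q$ is not terminal, traverse the tree down to its successors, calling Search on those reached. At an AND, visit both children. At an OR, at least one child is a successor. Visit such a child first, by a fixed rule, and skip the other child if the search succeeds.
3. Replace each successful successor by a free true leaf. Draw $b$ from the exponential distribution with mean $\tau k(P)$, and return the outcome of Probe$(Q,b)$.

Imagine all exponential variables drawn in advance. They determine the outcome each search would have if called. The random orders affect only which calls are made.

*Cost of the probes with fixed limits.* Fix the outcomes. Suppose that a non-terminal even node $P$ of generation less than $g+2q$ fails. Starting at $P$, follow both children of each OR and one failed child of each AND. This ends at successors of total height $l(P)$, and so of total area at most $n(P)/2$. Every other successor is visited with probability at most $1/2$. The expected area of the visited successors is therefore at most $\frac34 n(P)$.

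Within an odd node $Q$, any two visited successful successors have an AND as their lowest common ancestor. Their widths sum to at most $k(Q)$, so their areas sum to at most $n(Q)/2$. Thus the expected visited area shrinks by a factor of at most $\frac12+\frac12\cdot\frac34=\frac78$ from one odd generation to the next. The probes at generation $g+2q$ cost at most $(7/8)^{q-1}Hn\le\delta n/3$ in expectation. The other probes with fixed limits are on terminal nodes and cost at most $\delta n/3$.

*Cost of step 3.* For an exponential variable, $E\min(b,b^*)=E[b]\Pr(b<b^*)$. So the expected cost of step 3 at $Q$ is at most
$$\tau\,l(Q)k(P)\Pr(Q\text{ is visited and fails}).$$
The parent of $Q$ is an AND of area greater than $l(Q)k(P)/2$. It therefore suffices to charge $2\tau$ to each leaf of that parent whenever $Q$ is visited and fails.

A leaf of $P$ can be charged by the successor containing it, and by failed successors hanging off its branch. Given the outcomes, the $i$th of the latter from the top is visited with probability at most $2^{1-i}$. So the leaf is charged at most three times in expectation. Over $q$ even generations, the total is at most $6q\tau n=\delta n/3$.

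*Unsettled leaves.* Consider only nodes met by $X$. Call a generation node $Q$ *dense* if $c(X\cap Q)>Hk(Q)$. At most $c(X)/H=\delta c(X)/2$ leaves of $X$ lie in dense nodes. A probe with limit $Hk(Q)$ succeeds on a node that is not dense.

Let $B(Q)$ be the cost of the part of $X$ that lies in dense nodes inside $Q$ (including $Q$ itself) of generation at most $g+2q$. We claim that a node $P$ of generation $g+2q-2j$ satisfies
$$c(X\cap P)\Pr(P\text{ fails})\le (H/\tau)^jB(P).$$
This is clear if $P$ is dense, if $P$ is terminal, or if $j=0$. Otherwise consider a successor $Q$ of $P$, and its threshold $b^*$ in step 3.

- If $Q$ is dense, then $b^*\le c(X\cap Q)=B(Q)$.
- If $Q$ is terminal and not dense, step 1 succeeds.
- In the remaining case, $b^*$ is at most the cost of $X$ in the failed successors of $Q$. By induction its expectation is at most $(H/\tau)^{j-1}B(Q)$.

Now $\Pr(b<b^*)\le E[b^*]/(\tau k(P))$, and $P$ succeeds if all its successors met by $X$ do. Hence
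$$k(P)\Pr(P\text{ fails})\le (H/\tau)^{j-1}B(P)/\tau. \tag{1}$$
The claim follows because $c(X\cap P)\le Hk(P)$.

Sum (1) over the nodes of generation $g$ that lie in no dense node. Their values $B(P)$ count only maximal dense nodes with generation in $(g,g+2q]$. Each maximal dense node is counted for at most one of the $N$ choices of $g$. So the expected number of further unsettled leaves is at most $(H/\tau)^qc(X)/N\le\delta c(X)/2$. □

### 3.4 Decomposition into runs

Let $G$ be regular, with dimensions $l,k\le\mu$ and area $n$. We define two decompositions. In the *two-way* decomposition, the *size* of a node is the smaller of its height and width. In the *one-way* decomposition, the size is the width. Assume that the root has size $m\ge\mu^{3/4}$. Take generations and $D$ from Lemma 3.5, or from its dual.

Put $N'=\lceil(4D_{\max}+2)/\delta\rceil$ and $r=\mu^{1/(12N')}$. Let $s=mr^{-3i}$, where $i$ is uniform in $\{0,\dots,N'-1\}$. Then $s/r^3\ge m\mu^{-1/4}$. At each gate call a child of larger area *heavy* and the other *light*. Edges to heavy children form *heavy chains*.

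**Pieces.** The *frame* consists of the nodes of size at least $s$ that do not lie in a node of generation $D$. A child of a frame node that is outside the frame is called a *deep node* if its size is at least $s$, and a *piece* otherwise. A deep node has generation $D$. A piece is *flat* if its parent is an OR, and *narrow* if its parent is an AND. The one-way decomposition has only narrow pieces. We give the remaining definitions for flat pieces; those for narrow pieces are dual.

**Blocks.** Descend from a flat piece, stopping at each node of height at most $s/r^3$. These nodes are the *blocks*. At an OR, continue into both children. At an AND, continue into the heavy child and declare all leaves of the light child *loose*. Let $L$ be the set of all loose leaves. Every leaf is in a block, in a deep node, or in $L$.

**Runs.** A flat piece that is a heavy child forms a *run* by itself. Light flat pieces $Q$ on the same heavy chain belong to the same run if they agree in
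$$\lfloor l(\text{parent of }Q)\,r/s\rfloor,\qquad \lfloor l(\text{sibling of }Q)\,r/s\rfloor,\qquad \lfloor\log_{1+\delta}k(Q)\rfloor .$$
For a flat run $J$, let $k_J$ be the largest width of its pieces. Let $l_J$ be the sum of their heights plus $s/r^2$, and let $n_J=l_Jk_J$. As a set of leaves, $J$ means the union of its blocks.

A path meets at most one block of a flat run. Each block has height at most $l_J/r$, and $k_J\ge s$.

**Lemma 3.6** *Each leaf is loose with probability at most $\delta$. For every choice of $i$, we have $\sum_J n_J\le2n$, and every cut $Y$ satisfies*
$$\sum_{J\text{ met by }Y}\big(l_J-|Y\cap J|\big)\le|Y\cap L|+2\delta l. \tag{2}$$
*The sum is over flat and narrow runs, and its terms are nonnegative. The dual inequality holds for paths.*

In particular, the heights of the runs and deep nodes met by a cut total at most $(1+2\delta)l$. The same holds for widths along a path.

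*Proof.* If both dimensions halve between two nodes on a branch, a new generation begins below the first and no later than the second. Suppose that a leaf is made loose within a flat piece for $t$ values of $i$. Its branch then takes light edges at ANDs $a_1,\dots,a_t$, listed from the top, whose heights lie in distinct intervals $(s/r^3,s)$. Both dimensions halve from $a_j$ to $a_{j+2}$. For the last of these values of $i$, the nodes $a_1,\dots,a_{t-1}$ are in the frame, so generation $D$ has not been reached there. Hence $t\le2D+1$. Counting narrow pieces as well gives at most $4D+2\le\delta N'$ values of $i$.

Now consider a heavy chain that has flat pieces, and whose top has height $h\ge s$. The three numbers defining runs are monotone along the chain. So each flat run consists of consecutive flat pieces, and there are at most $2hr/s+\log_{1+\delta}\mu+2=O(hr/s)$ flat runs. Their added terms $s/r^2$ total $O(h/r)$. If a run has more than one piece, its first two numbers are equal, so its pieces have total height less than $s/r$.

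A cut that meets the top of the chain follows it until it turns into the light child of an AND. It meets every flat piece above that point and none below. So at most one flat run has some pieces met and others missed, and the missed height is less than $s/r\le h/r$.

Each leaf lies below $O(\log\mu)$ chain tops. The values $h$ for the chains met by $Y$ therefore sum to $O(l\log\mu)$, and all these errors total $O(l\log\mu/r)\le\delta l$. A cut meets at most one piece $Q$ of a narrow run $J$, and then $l_J\le(1+\delta)l(Q)$. Since every leaf of a piece is loose or in a block, (2) follows.

The same count, weighted by the other dimension, gives $\sum n_J\le(1+\delta)n+O(n\log\mu/r)\le2n$. □

From now on we pad every block of a flat run to width $k_J$, by taking its AND with a regular tree of free true leaves. Blocks of narrow runs are padded dually. A block of $J$ then has area at most $n_J/r$, and the areas of the blocks sum to at most $n_J$. The notation $|X\cap J|$ continues to count original leaves only.

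### 3.5 Sweeping a run

Fix an integer $M_0\ge1$ depending only on $\varepsilon$, and put
$$M_1=2^{1/\varepsilon}M_0,\qquad \theta_{\max}=M_1/\varepsilon^2,\qquad \Theta=\{0,\varepsilon,2\varepsilon,\dots,\theta_{\max}\}\cup\{\infty\}.$$

An *$\alpha$-scan* of a regular tree of area $n$ has three stages.

1. The *preparation* costs only overhead.
2. The *main part* receives a cap $M\in[M_0,M_1]$ and a weight $\theta\in\Theta$, neither of which is known to the preparation. Before doing any work it displays its current *level* $\lambda\in[\varepsilon,M]$, which never decreases. Let $A$ be its work, and let $\Pi=\int dA/\lambda$.
3. The *tail* does further work $A'$.

We require the following for all $M$ and $\theta$.

**(S1)** Always $\Pi\le(\theta_{\max}+1)n$, and $\Pi\le n$ if $\theta=\infty$. The expected total overhead is $O(\varepsilon)n$.

**(S2)** For a true path of density $\rho$, there is a random variable $\Lambda\ge\max(\rho,\varepsilon)$, determined by the preparation, with $E\Lambda\lesssim\rho$. The level never exceeds $\Lambda$. If $\Lambda\le M$, the main part proves the tree true.

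**(S3)** For a false cut of density $\rho$, there is a number $d\lesssim\alpha\rho$ such that
$$E[A+A'+\theta\Pi]\le n\big(d+(1+5\varepsilon)\theta\big)\quad\text{for finite }\theta,$$
and $E A'\le nd$ for $\theta=\infty$.

Note that $A\le M\Pi\le Kn$.

A basic ingredient is the *batch search*. It performs the rounds of Probe, and before each round it raises the level, if necessary, to the density of the chosen path. A round adds at most the width to $\Pi$. By Lemma 3.2, the whole search adds at most $n$.

Let $J$ be a flat run whose blocks, of areas $n_j$, have $\alpha$-scans. For the current input and cap, define
$$a(\theta)=\frac1{n_J}\sum_j EA_j,\qquad \pi(\theta)=\frac1{n_J}\sum_jE\Pi_j .$$
Extend these linearly to distributions on $\Theta$, and put $\pi^*=1+6\varepsilon$.

**Sweep$(J)$.**

1. Choose $M$ uniformly from $2M_0,4M_0,\dots,2^{1/\varepsilon}M_0$.
2. As overhead, take $m_0$ independent samples. A sample picks block $j$ with probability $n_j/n_J$. For each $\theta$, it runs a fresh preparation and main part, and records $A_j/n_j$ and $\Pi_j/n_j$. If no block is picked, it records zeros. Let $\hat a,\hat\pi$ be the averages.
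3. Find the least finite $\theta$ with $\hat\pi(\theta)\le\pi^*$, and define a distribution $\sigma$ on $\Theta$ as follows.
   - If $\theta=0$, concentrate $\sigma$ on $0$.
   - If $\theta>0$, mix $\theta-\varepsilon$ and $\theta$ so that $\hat\pi(\sigma)=\pi^*$.
   - If there is no such $\theta$, concentrate $\sigma$ on $\infty$.

   Announce the estimate $z_J=n_J\hat a(\sigma)$.
4. Prepare every block. Independently draw $\theta_j$ from $\sigma$ and $U_j$ uniformly from $[0,1]$. Interleave the main parts so that the work of block $j$ at level $\lambda$ is done at time $U_j\lambda$.

The *extension* of the sweep repeats step 4 with fresh $U_j$, using batch searches that start at level $\varepsilon$ and have no cap. It decides every block.

Let $Z$ be the largest error among the $2|\Theta|$ estimates. Each is an average of unbiased independent variables in $[0,K]$. We can therefore choose $m_0$, depending only on $\varepsilon$, so that $E[Z\mid M]\le\varepsilon/\theta_{\max}$.

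**Lemma 3.7** *Let $\alpha\in\{\frac12,1\}$. The sweep has expected overhead $O(\varepsilon)n_J$, and the following hold.*

*(a) Let $X$ be a true path meeting $J$, and let $\rho=c(X\cap J)/k_J$. Let $W$ be the work of the sweep, followed by its extension, until the block met by $X$ is proved true. Then $EW/n_J\lesssim\rho/2$. The extension is needed with probability $O(1+\rho)/M_0$.*

*(b) Let $Y$ be a false cut meeting $J$. Put $\rho=c(Y\cap J)/l_J$ and $u=1-|Y\cap J|/l_J$. Let $W$ be the work of the whole sweep plus the tails of the blocks met by $Y$. Then*
$$EW/n_J\lesssim\alpha\rho+Ku,\qquad E\,(z_J/n_J-\alpha\rho)^+\le O(\varepsilon)(1+\rho)+Ku .$$

*(c) The expected amount by which the work of the sweep exceeds $z_J$ is at most $2\varepsilon n_J$.*

*Proof.* Sampling has expected cost at most $Kn_J/r\le\varepsilon n_J$, and (S1) bounds the other overhead. In every case of step 3, $\pi(\sigma)\le\pi^*+Z$.

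(a) Let $j^*$ be the block met by $X$, and take $\Lambda$ from (S2). It is independent of $M$ and of the samples. Condition on all three.

Work of another block at level $\lambda$ is done by time $t$ with probability at most $t/\lambda$. So the expected work of the other blocks by time $t$ is at most $t\,n_J(\pi^*+Z)$. The main part of block $j^*$ contributes at most $Kn_J/r$.

If $\Lambda\le M$, the block is proved true by time $U_{j^*}\Lambda$. The conditional expectation of $W/n_J$ is then at most
$$\tfrac12\Lambda(\pi^*+Z)+K/r .$$
If $\Lambda>M$, the sweep ends by time $M$. Applying the same argument to the extension gives the bound
$$M(\pi^*+Z)+K/r+\Lambda(\tfrac12+\tfrac1r).$$
The caps form a geometric sequence and each has probability $\varepsilon$, so $E[M\mathbf 1_{M<\Lambda}]\le2\varepsilon E\Lambda$. Taking expectations gives the bound on $W$. Also $\Pr(\Lambda>M)\le E\Lambda/M_0$.

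(b) Fix $M$. Let $a'(\theta)$ be the expected tail work of the blocks met by $Y$, divided by $n_J$. The other blocks have total area at most $un_J$. Summing (S3) over the former and using (S1) for the latter gives a number $d\lesssim\alpha\rho+Ku$ with
$$a(\theta)+a'(\theta)+\theta\pi(\theta)\le d+(1+5\varepsilon)\theta \tag{3}$$
for finite $\theta$, and with $a'(\infty)\le d$. We claim that
$$a(\sigma)+a'(\sigma)\le(1+\varepsilon)d+\varepsilon\pi^*+\theta_{\max}Z. \tag{4}$$

By (3), $a(\theta)+a'(\theta)\le d+\theta(\pi^*-\hat\pi(\theta))+\theta_{\max}Z$. This proves (4) when $\sigma$ is concentrated on 0.

When $\sigma$ mixes two weights, $\pi^*-\hat\pi$ has mean zero under $\sigma$, and the weights differ by $\varepsilon$. So the middle term has mean at most $\varepsilon\pi^*$, and (4) follows.

When $\sigma$ is concentrated on $\infty$, we have $\pi(\theta_{\max})>\pi^*-Z$. Then (3) gives
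$$d\ge\theta_{\max}(\varepsilon-Z)=M_1/\varepsilon-\theta_{\max}Z .$$
Thus $a(\infty)\le M_1\le\varepsilon d+\theta_{\max}Z$, and (4) holds again.

Both assertions follow from (4), since $z_J/n_J\le a(\sigma)+Z$.

(c) Given $M$ and $\sigma$, the $A_j$ are independent, and their sum has variance at most $K\sum n_j^2\le Kn_J^2/r$. The expected excess is at most $n_J(K/\sqrt r+EZ)\le2\varepsilon n_J$. □

### 3.6 Construction of scans

**Lemma 3.8** *(i) For any $M_0$, every regular tree has a 1-scan with empty preparation and tail.*

*(ii) For $M_0=\varepsilon^{-5}$, every regular tree of height at most $\mu$ and width in $[\mu^{3/4},\mu]$ has a $\frac12$-scan whose tail decides the tree.*

*Proof.* Let the tree $G$ have dimensions $l,k$ and area $n$. Both scans use the following main part.

**The main part.** Some disjoint sets of leaves belong to *tasks*. A task $J$ is a procedure with dimensions $l_J,k_J$ that ends after at most a known amount $z_J$ of work. Assume that the widths of the tasks met by any path total at most $(1+\varepsilon)k$.

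The *handler* of an untested leaf is its task, until that task ends. An untested leaf with no unfinished task is *wild*. A wild leaf is its own handler, with
$$z_v=c_v,\qquad l_v=1,\qquad k_v=\varepsilon c_v/M_1 .$$
Handlers with $z_J=0$ are executed at once. For the others, put $d_J=z_J/(l_Jk_J)$. The *price* of a path is the sum of $z_J/l_J=k_Jd_J$ over the distinct handlers of its untested leaves.

Start at level $\lambda=\varepsilon$, and repeat the following.

1. Choose an open path of least price. Raise $\lambda$, if necessary, to this price divided by $k$.
2. Run each handler $J$ on the path at speed $k_Jd_J/(d_J+\theta)$, until a test is made or a task ends.

If $\Pi$ reaches $\theta_{\max}n$, switch to the batch search at the current level. If $\theta=\infty$, use the batch search from the start. In all cases, stop when $G$ is decided or when the level would exceed $M$. The bounds on $\Pi$ in (S1) are immediate.

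The chosen path has price at most $\lambda k\le M_1k$. So its wild leaves have total width at most $\varepsilon k$, and its handlers satisfy $\sum k_J\le(1+2\varepsilon)k$ and $\sum k_Jd_J\le\lambda k$. Since $x/(x+\theta)$ is concave and nondecreasing, the total speed is at most $(1+2\varepsilon)k\lambda/(\lambda+\theta)$. Hence $A+\theta\Pi$ grows at rate at most $(1+2\varepsilon)k$.

A switch to the batch search adds at most $(M_1+\theta)n$ to $A+\theta\Pi$. At the moment of the switch, this quantity is already at least $(\varepsilon+\theta)\theta_{\max}n\ge(M_1+\theta)n/\varepsilon$. So if the loop lasts for time $t$,
$$A+\theta\Pi\le(1+\varepsilon)(1+2\varepsilon)\,k\,t. \tag{5}$$
Moreover, a handler receives work $w\le z_J$ within running time
$$\frac{w}{k_J}\Big(1+\frac{\theta}{d_J}\Big)\le\frac{w}{k_J}+\theta l_J. \tag{6}$$
If $Y$ is a false cut, the chosen path always contains an untested leaf of $Y$. We charge the time to that leaf's handler.

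**Proof of (i).** Make each leaf a task with $l_v=k_v=1$ and $z_v=c_v$. A true path of density $\rho$ always has price at most $\rho k$, so (S2) holds with $\Lambda=\rho+\varepsilon$. For a false cut of density $\rho$, (6) gives $t\le l(\rho+\theta)$. Then (5) gives (S3).

**Proof of (ii).** The preparation runs the dual of Lemma 3.5 and draws a one-way decomposition. Each of its runs is narrow and becomes a task. The task is the dual sweep, using the dual 1-scans from (i), with the larger parameter $M_0'=M_1/\varepsilon^3$ in place of $M_0$.

Steps 1–3 of these sweeps belong to the preparation, so each $z_J$ is known. Once a task has received work $z_J$, the remainder of its sweep is executed as overhead. By Lemmas 3.5–3.7, the expected total overhead is $O(\varepsilon)n$.

The tail shares along paths among the following jobs:

- each run, continuing its sweep and then its extension, at speed $k_J$;
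- each deep node $Q$, using the dual of Lemma 3.3, at speed $k(Q)$;
- each loose leaf, at speed $\varepsilon$.

The total speed is at most $(1+2\varepsilon)k$.

For (S2), let $X$ be a true path of density $\rho$. A run contributes at most $z_J/l_J$ to the price of $X$ before it ends, and at most $c(X\cap J)$ afterwards. So we may take
$$\Lambda=\varepsilon+\rho+\frac1k\sum_{J\text{ met by }X}\big(z_J/l_J-c(X\cap J)\big)^+ .$$
Given the decomposition, the dual of Lemma 3.7(b) bounds the expectation of the term for $J$ by
$$O(\varepsilon)\big(k_J+c(X\cap J)\big)+K\big(k_J-|X\cap J|\big).$$
By Lemma 3.6, the last terms have expected sum at most $3K\delta k$. Thus $E\Lambda\lesssim\rho$.

For (S3), let $Y$ be a false cut of density $\rho$. Let $W_J$ be the work run $J$ needs to prove false the block met by $Y$. Let $W_Q$ be the work needed for a deep node $Q$. Let $\omega$ be the number of wild leaves of $Y$ that are charged in the main part. By (6) and Lemma 3.4, the loop and the tail together last for time at most
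$$\sum_J\Big(\frac{W_J}{k_J}+\theta l_J\Big)+\Big(\frac{M_1}{\varepsilon}+\theta\Big)\omega+\sum_Q\frac{W_Q}{k(Q)}+\frac{c(Y\cap L)}{\varepsilon}, \tag{7}$$
where the sums are over runs and deep nodes met by $Y$. Each $W_J$ appears only once, because the tail resumes the run where the main part left it. We bound the terms in turn.

- By the dual of Lemma 3.7(a), $EW_J/k_J\le\frac12c(Y\cap J)+O(\varepsilon)(l_J+c(Y\cap J))$. Also $\sum l_J\le(1+2\delta)l$.
- Since $k(Q)\ge\sqrt\mu$, we have $EW_Q/k(Q)\le(\frac12+\varepsilon)c(Y\cap Q)$.
- We have $E\,c(Y\cap L)\le\delta\rho l$.
- A charged leaf lies in no node that has been proved false. So a charged wild leaf is loose, or unsettled in a deep node, or in a block that its sweep failed to prove false. Hence $E\omega=O(\delta+1/M_0')(1+\rho)l$. Its coefficient in (7) is at most $2M_1/\varepsilon^2$, so this term contributes $O(\varepsilon)(1+\rho)l$.

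The expectation of (7) is therefore at most
$$l\big(\rho/2+O(\varepsilon)(1+\rho)+(1+2\delta)\theta\big).$$
Together with (5), the speed of the tail, and $(1+\varepsilon)(1+2\varepsilon)(1+2\delta)\le1+5\varepsilon$, this gives (S3) for finite $\theta$. For $\theta=\infty$, the duration of the tail is bounded by (7) without the terms involving $\theta$ or $\omega$. □

### 3.7 Algorithm description

We first give an algorithm intended for inputs with $C(x)\le\mu$, that is, with a proof of density at most 1. Section 3.8 removes this assumption.

**Setup.** Run the procedure of Lemma 3.5 on $T$, and draw a two-way decomposition. Here $s\ge\mu^{3/4}$, so Lemma 3.8(ii) or its dual applies to every padded block. Give each run its sweep or dual sweep, using $\frac12$-scans and $M_0=\varepsilon^{-5}$.

**Phase 1.** The handler of an untested leaf is its run, until that sweep ends. All other untested leaves are wild and handle themselves. A *step* of a handler is its work up to its next test or its end. The length of the next step is known, since nothing is learned between tests.

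Each handler has a *1-account* and a *0-account*, both initially zero. For $e\in\{0,1\}$, a run is *$e$-ready* when its $e$-account covers all its work so far and its next step. A wild leaf $v$ is $e$-ready when its $e$-account reaches the following amount.

| | 1-account | 0-account |
|---|---|---|
| $v$ in a narrow run | $\varepsilon c_v$ | $\varepsilon c_v+\varepsilon^{-4}$ |
| any other $v$ | $\varepsilon c_v+\varepsilon^{-4}$ | $\varepsilon c_v$ |

There are two clocks, $t_1$ and $t_0$. While $T$ is undecided, apply the first applicable rule.

1. If some open cut has no 1-ready handler, advance $t_1$ until it has one. Meanwhile credit the 1-accounts of its handlers, at rate $l_J$ for a run and at rate 1 for a wild leaf.
2. If some open path has no 0-ready handler, proceed dually, using $t_0$, the 0-accounts, and the rates $k_J$ and 1.
3. Execute one step of a handler that is both 1-ready and 0-ready.

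Rule 3 is available whenever the others are not. Indeed, the leaves that are known true or have a 1-ready handler then meet every cut, so they contain a path. The leaves that are known false or have a 0-ready handler contain a cut. The common leaf is untested, and its handler is ready in both senses.

If $t_0$ reaches $\mu/\varepsilon$, end the phase with the guess "true". If $t_1$ reaches $\mu/\varepsilon$, end it with the guess "false".

**Phase 2.** Suppose that the guess is "true"; the other case is dual. Give every run the work remaining in its 1-account. Then share along *cuts* among the following jobs:

- each flat run, continuing its sweep and then its extension, at speed $l_J$;
- each block of a narrow run $J$ separately, continuing its main part and then its tail, at speed $l_J$;
- each deep node $Q$, using Lemma 3.3, at speed $l(Q)$;
- each loose leaf, at speed $\varepsilon$.

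A wrong guess affects the cost but not the answer.

### 3.8 Correctness

**Lemma 3.9** *Suppose that $C(x)\le\mu$. The guess is wrong with probability $O(\varepsilon)$. If $\mathcal G$ is the event that no wrong guess is made, then*
$$E[\text{total cost}\cdot\mathbf 1_{\mathcal G}]\le\tfrac12\mu\,C(x)+O(\varepsilon)\mu^2 .$$

*Proof.* The setup and all overhead have expected cost $O(\varepsilon)\mu^2$, because $\sum n_J\le2\mu^2$.

*Wild leaves.* Suppose that every path contains at most $a$ leaves of a set $S$, and that $c(S\cap Y)\le b$ for every cut $Y$. Then $c(S)\le ab$. This follows by induction, since at each gate one of the two optimal bounds is a sum over the children and the other is a maximum.

Let $S$ be the set of wild leaves outside narrow runs that are tested in Phase 1. Every path meets the cut used in rule 1 exactly once. So the 1-accounts of the wild leaves on a path total at most $t_1\le\mu/\varepsilon$, and a path contains at most $\varepsilon^3\mu$ leaves of $S$. Likewise, $\varepsilon\,c(S\cap Y)\le t_0\le\mu/\varepsilon$ for every cut $Y$. Thus $c(S)\le\varepsilon\mu^2$. The dual argument gives the same bound for wild leaves in narrow runs.

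*The remaining work.* Suppose that $T$ is true, and let $X$ be a cheapest true path. By Lemma 3.6, the 1-accounts of the runs total at most $(1+2\delta)\mu t_1$. On $\mathcal G$, this covers all work on runs before the sharing begins. A cut meets at most one block of each narrow run, so the sharing has total speed at most $(1+2\varepsilon)\mu$. Let $t'$ be its duration, with $t'=0$ if it does not occur or the guess is wrong. It suffices to bound $E[t_1+t']$.

For a flat run met by $X$, let $W_J$ be the work in Lemma 3.7(a). For a narrow run, let it be the work in the dual of Lemma 3.7(b). In both cases, given the decomposition,
$$EW_J/l_J\le\tfrac12c(X\cap J)+O(\varepsilon)\big(k_J+c(X\cap J)\big)+K\big(k_J-|X\cap J|\big). \tag{8}$$

Whenever $t_1$ advances, the chosen cut contains an untested leaf of $X$. That leaf lies in no node proved true, because the cut is open. Charge the time to its handler. While a run is being charged, its 1-account is at most $W_J$. If the account ends at $p_J$, the run is charged at most $\min(p_J,W_J)/l_J$. Its contribution to $t'$, by the dual of Lemma 3.4, is at most $(W_J-p_J)^+/l_J$. Therefore
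$$t_1+t'\le\sum_J\frac{W_J}{l_J}+\sum_Q\frac{W_Q}{l(Q)}+\frac{c(X\cap L)}{\varepsilon}+\varepsilon c(X)+\varepsilon^{-4}\omega .$$
Here the sums are over runs and deep nodes met by $X$, $W_Q$ is the work of Lemma 3.3, and $\omega$ counts the charged wild leaves outside narrow runs.

A leaf counted by $\omega$ is loose, or unsettled in a deep node, or in a flat block that its sweep failed to prove true. So $E\omega=O(\delta+1/M_0)\mu=O(\varepsilon^5)\mu$. Also $EW_Q/l(Q)\le(\frac12+\varepsilon)c(X\cap Q)$ and $E\,c(X\cap L)\le\delta\mu$. By Lemma 3.6, the last terms of (8) have expected sum at most $3K\delta\mu$. Altogether,
$$E[t_1+t']\le\tfrac12c(X)+O(\varepsilon)\mu .$$
This proves the cost bound. A wrong guess requires $t_1=\mu/\varepsilon$, which has probability $O(\varepsilon)$ by Markov's inequality.

If $T$ is false, use the dual argument. The only change is that loose leaves and leaves of deep nodes carry no term $\varepsilon^{-4}$ in their 0-accounts, so they need not be counted in $\omega$. □

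It remains to guess the scale of $C(x)$.

**Theorem 3.1** *For every $\eta>0$ there is a $\mu_0$ such that every AND/OR tree $T$ with $\mu\ge\mu_0$ satisfies*
$$\frac{\mu+1}{2}\le R(T)\le\Big(\frac12+\eta\Big)\mu .$$

*Proof.* The lower bound is Lemma 3.1. For the upper bound, assume $\eta<1$, put $P=\lceil\eta^{-2}\rceil$, and take $\varepsilon\le\eta^22^{-P}$.

First test all free leaves. If $T$ is still undecided, then $\rho=C(x)/\mu$ is at least $\rho_0=c_{\min}/\mu$, where $c_{\min}$ is the least positive cost. Choose a uniform residue modulo $P$. Consider, in increasing order, the numbers $B=2^j\ge\rho_0$ with $j$ in that residue class.

For each $B$, make an *attempt*. Run the algorithm of Section 3.7 with costs measured in units of $B$. Alongside it, run the deterministic algorithm of [4] at relative speed $\eta$. For this purpose, overhead is paid in installments like any other cost. End the attempt when $T$ is decided or the deterministic algorithm has received work $\mu^2B$. An attempt costs at most $(1+1/\eta)\mu^2B$.

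The values $B<\rho$ have expected sum at most $2\rho/P$. Their attempts therefore have expected cost $O(\eta)\mu^2\rho$.

The first $B\ge\rho$ is at most $2^P\rho$. If its attempt is reached, it decides $T$, because the deterministic algorithm needs at most $\mu C(x)\le\mu^2B$. By Lemma 3.9, its expected cost is at most
$$(1+\eta)\mu^2\big(\rho/2+O(\varepsilon)B\big)+O(\varepsilon)(1+1/\eta)\mu^2B=\big(\tfrac12+O(\eta)\big)\mu^2\rho .$$
Since $\mu^2\rho=\mu C(x)$, rescaling $\eta$ by an absolute constant completes the proof. □

The deterministic optimum is $\mu$ [4]. So under worst-case costs, the factor of 2 that separates deterministic from randomized routing for a conjunction [7] is asymptotically the exact factor for every AND/OR tree. Whether $R(T)=(\mu+1)/2$ holds for every tree remains open.

## 4 The max-throughput problem

Fix a distribution on the inputs of $T$ and a rate limit $r_v>0$ for each leaf. A *router* is an always-correct randomized evaluation algorithm, which may depend on the distribution and the rate limits. Its *load* $p_v$ is the probability that it tests $v$. Its *throughput* is the largest $F$ such that $Fp_v\le r_v$ for all $v$. For a conjunction of independent filters, maximizing $F$ is the max-throughput problem of [7, 9].

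A *clairvoyant router* sees the input and selects a true path or a false cut, possibly at random. Its loads and throughput are defined in the same way.

**Theorem 4.1** *Let $T$ be an AND/OR tree. For every distribution and all rate limits, if a clairvoyant router has throughput $F$, then some router has throughput at least*
$$F/R(T)=(2-o(1))F/\mu .$$
*For every $T$, there are a distribution and rate limits for which no router exceeds $2/(\mu+1)$ times the clairvoyant throughput.*

*Proof.* Let $p$ be the load vector of the clairvoyant router. The load vectors of routers form a polytope, the convex hull of those of the finitely many decision trees. For every $c\ge0$, some router has a load vector $q$ with
$$c\cdot q\le R(T)\,E\,C(x)\le R(T)\,c\cdot p .$$
If the polytope were disjoint from $\{q:q\le R(T)p\}$, a strictly separating hyperplane would give a vector $c\ge0$ contradicting this. So some router has $q\le R(T)p$ in every coordinate, and its throughput is at least $F/R(T)$. Theorem 3.1 gives the asymptotic form.

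For the second statement, take the distribution from Lemma 3.1. Give the $\mu$ distinguished leaves rate limit 1, and all other leaves rate limit $\mu$. A clairvoyant router places load $1/\mu$ on each distinguished leaf and has throughput $\mu$. Any router places total load at least $(\mu+1)/2$ on these leaves, so its throughput is at most $2\mu/(\mu+1)$. □
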